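# Adversarial Examples from Unlimited Clean Data: The Robustness of Kernel Machines and Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial examples are commonly blamed on the data distribution, on label noise, or on a shortage of samples. We show that standard learning algorithms create them everywhere when none of these causes is present. We study kernel ridge regression and kernel gradient flow on noiseless, uniformly distributed data on the sphere $S^d$, and find two regimes.

If the eigenvalues of the kernel decay slowly and regularly, the robustness of the Bayes optimal classifier is attained in the large sample limit, for every target concept. This covers the Laplace kernel and infinitely wide ReLU networks.

If they decay geometrically and $d\ge4$, then arbitrarily close to every smooth concept lies one on which accuracy tends to one while the robustness radius tends to zero *at every input*. This covers the Gaussian kernel and infinitely wide GELU networks of any depth. For $d\ge28$ the failure needs no design: after a small random perturbation of any smooth decision boundary, the limiting robustness at a given radius is zero with high probability.

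For eigenvalues $e^{-k^\alpha}$, the transition is exactly at $\alpha=1$. The adversarial examples form at focal points of the decision boundary, and a vanishing amount of smoothing removes them.

## 1 Introduction

An accurate classifier can often be made to err by a small change to its input [1]. Wang, Jha and Chaudhuri [2] asked whether this comes from the data distribution or from having too little data. To separate the two, they defined the *distributional robustness* of an algorithm as its robustness in the large sample limit. They analyzed nearest neighbors, and proposed doing the same for other learning methods.

For nearest neighbors the answer is reassuring. Where labels are noiseless, enough data makes even the 1-nearest neighbor rule robust, and elsewhere it suffices to average over enough neighbors [2, 4]. This suggests a general principle: an algorithm that is consistent and does not fit noise should eventually be as robust as its target.

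We show that this principle fails for Gaussian kernel ridge regression, and for infinitely wide GELU networks trained by gradient flow on the square loss. The setting is as favorable as we can make it:

- The dimension is fixed and the sample size tends to infinity.
- The inputs are uniform on a sphere, which the adversary cannot leave.
- The labels are noiseless and the target is robust.
- The learner is regularized or stopped early, and its accuracy tends to one.

Nevertheless, the largest ball on which the learned classifier is constant can shrink to radius zero. On the same data, replacing GELU by ReLU, or the Gaussian kernel by the Laplace kernel, recovers the robustness of the target.

The mechanism resembles the focusing of light. When eigenvalues decay geometrically, training acts as an abrupt frequency cutoff. The jump of the labels across the decision boundary then produces ripples, which travel along the normals to the boundary. They are too weak to affect accuracy. But where many normals meet they add coherently, and in high enough dimension they grow without bound. The resulting errors have arbitrarily high confidence, and can lie deep inside a class.

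We prove that such focal points can be dense, and that in high dimension a random texture on the boundary scatters them throughout the space. We then give a modified algorithm that is robust for every concept. In the terminology of [2], the failure is therefore algorithmic.

### 1.1 Related Work

#### 1.1.1 Related Work on Adversarial Examples

Existing explanations include concentration of measure [5], insufficient data [6], directions that leave the data manifold [7], and interpolation of noisy labels [2, 8, 9, 10]. None of them accounts for the failure proved here.

Bhattacharjee and Chaudhuri [3, 4] extend [2] to classifiers that take *nonnegative* weighted averages of labels. In particular, they prove large sample robustness for kernel smoothers with Gaussian weights. Trained kernel machines use signed weights, and we show that their behavior can be the opposite. The negative examples in [3, 4] rely on label noise or on regions without data.

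Closest in spirit is the work of Narang, Muthukumar and Sahai [11], who obtain adversarial examples without label noise from a Gibbs-type effect. They study minimum-norm interpolation in one dimension, with features that change with the sample size, in a regime where regression is inconsistent. Their adversarial examples sit beside training points. Our kernel is fixed, regression is consistent, and the failure is already present when training on the whole population.

#### 1.1.2 Related Work on Kernel Methods

Infinitely wide networks follow kernel gradient flow for the neural tangent kernel (NTK) [12]. The dependence of its spectrum on the activation is studied in [13, 14], whose methods we adapt to check our hypotheses. Our comparison of sample and population solutions uses the effective dimension technique of [15].

For the robustness of kernel machines and NTK models, see [9, 16, 17, 18]. Uniform convergence is known for sufficiently smooth regression functions [19]. It cannot hold for nonconstant noiseless labels on a connected space, because these are discontinuous. The issue is then whether the error stays near the discontinuity.

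#### 1.1.3 Other Related Work

Focusing of Fourier partial sums is classical. Pinsky [20] found divergence at the center of a ball, and [21, 22] relate such failures to wave propagation and boundary geometry. Popov [23] used singularity theory to show that divergence occurs for some boundaries in general position from dimension 21 on. The idea that focusing survives perturbation in high dimension comes from that work. On the torus, Kuratsubo [24] found divergence at all rational points, for arithmetic reasons. Kawasumi and Yoneda [25] contrast this with a specially constructed ReLU network.

Those results concern exact partial sums. That a lacunary summation method behaves like a partial sum is the theme of the Hardy–Littlewood high-indices theorem [26]. We need a stronger conclusion than divergence: large values of *both signs*, in *every* region, at *every* late training time, for the filters that learning produces. To our knowledge, this conclusion, the theorem for random boundaries, and the resulting dichotomy are new.

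## 2 The Setting and Definitions

### 2.1 The Basic Setup

Let $S^d\subset\mathbb R^{d+1}$, $d\ge2$, be the unit sphere, with geodesic distance and uniform probability measure $\mu$. A *concept* is a measurable $g:S^d\to\{\pm1\}$. The training set consists of $n$ independent points $X_i\sim\mu$ with labels $Y_i=g(X_i)$. Thus $g$ is the Bayes optimal classifier.

A function $F\in C^1(S^d)$ is *regular* if it takes both signs and its gradient does not vanish on $\Gamma_F=\{F=0\}$. It defines the concept $g_F=\operatorname{sgn}F$, where $\operatorname{sgn}0=1$. Regularity is an open condition in $C^1$. *Smooth* means $C^\infty$.

### 2.2 Robustness and Astuteness

We use the notions of [2].

**Definition 2.1.** The *robustness radius* of a classifier $h$ at $x$ is
$$\rho(h,x)=\inf\{\operatorname{dist}(x,x'):h(x')\ne h(x)\},$$
or $\pi$ if $h$ is constant. Its *robustness* at radius $r$ is $\mu\{x:\rho(h,x)\ge r\}$. Its *astuteness* is $\mu\{x:\rho(h,x)\ge r,\ h(x)=g(x)\}$. The *distributional robustness* of an algorithm is the limit of its expected robustness as $n\to\infty$.

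For regular $F$, the astuteness of the target $g_F$ itself is $1-O(r)$.

### 2.3 Kernel Classifiers

Let $K(x,y)=\kappa(x\cdot y)$ be a continuous positive definite kernel with Hilbert space $\mathcal H$. Its integral operator has an eigenvalue $\lambda_k$ on the spherical harmonics of degree $k$, a space of dimension $D_k=O((1+k)^{d-1})$. We assume that every $\lambda_k$ is positive.

We consider two algorithms with a parameter $t>0$. Both predict $\operatorname{sgn}\hat f_t$.

- *Ridge regression:* $\hat f_t$ minimizes $\frac1n\sum_i(f(X_i)-Y_i)^2+\frac1t\|f\|_{\mathcal H}^2$.
- *Gradient flow:* $\hat f_0=0$ and $\partial_t\hat f_t=\frac1n\sum_i(Y_i-\hat f_t(X_i))K(X_i,\cdot)$.

Replacing sample averages by expectations gives $f_t=\mathcal M_tg$, where $\mathcal M_t$ multiplies harmonics of degree $k$ by
$$m_k=\varphi(t\lambda_k),\qquad \varphi(u)=\frac u{1+u}\quad\text{or}\quad\varphi(u)=1-e^{-u},$$
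respectively. In particular, $\|f_t\|_2\le1$ and $f_t\to g$ in $L^2(\mu)$. The *effective dimension* is $\mathcal N(T)=\sum_kD_kT\lambda_k/(1+T\lambda_k)$.

**Definition 2.2.** A possibly data-dependent schedule $t_n$ is *admissible* if $t_n\to\infty$ in probability and $t_n\le T_n$, for deterministic $T_n$ with $\mathcal N(T_n)\log^2T_n=o(\sqrt n)$. We write $\hat g_n=\operatorname{sgn}\hat f_{t_n}$.

**Lemma 2.3.** There is a constant $C$, depending only on $K$, such that for either algorithm, every concept, $T\ge e$ and $0<s\le1$,
$$\Pr\Big(\sup_{t\le T}\|\hat f_t-f_t\|_\infty>s\Big)\le\frac{C\,\mathcal N(T)\log^2T}{s\sqrt n}.$$

Consequently, the accuracy of $\hat g_n$ tends to one in probability for every concept and every admissible schedule. All proofs are in the Appendix.

## 3 Robustness of Kernel Classifiers

Accuracy thus has the same limit for all our kernels. Robustness depends on their eigenvalues. Let $\Delta$ denote the forward difference in $k$.

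- $K$ has *fast decay* if, for some $C$ and $q\in(0,1)$, we have $\lambda_j\le Cq^{j-k}\lambda_k$ for all $j\ge k$.
- $K$ has *slow decay* if, for some $\nu\in(0,1]$, we have $|\Delta^j\log\lambda_k|\le C_j(1+k)^{-\nu j}$ for all $j\ge1$ and $k\ge0$.

The spectrum $\lambda_k=e^{-k^\alpha}$ has fast decay for $\alpha\ge1$. It has slow decay, with $\nu=1-\alpha$, for $0<\alpha<1$.

### 3.1 Fast Decay Regime

#### 3.1.1 Main Results

**Theorem 3.1.** Let $d\ge4$, let $F$ be smooth and regular, and let $\eta>0$. There is a regular $F'$ with $\|F'-F\|_{C^1}<\eta$ and the following property. On the concept $g_{F'}$, for every kernel with fast decay, either algorithm, and every admissible schedule,
$$\sup_{x\in S^d}\rho(\hat g_n,x)\to0\quad\text{in probability.}$$

**Remarks.** The distributional robustness is zero at every positive radius, although accuracy tends to one. The concept may be as close as we like to a halfspace. One concept defeats all these kernels at once, so no fixed choice of bandwidth or depth helps.

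Fast decay gives $\mathcal N(T)=O(\log^dT)$. The theorem therefore allows $\log T_n=o(n^{1/(2d+4)})$. This includes every polynomially growing training time and every polynomially vanishing ridge penalty.

The concept in Theorem 3.1 is constructed. In higher dimension, randomness does the work. Let $G$ be white noise on $\mathbb R^{d+1}$ convolved with any nonzero smooth function of compact support, and put
$$F_\varepsilon(y)=F(y)+\varepsilon^2G(y/\varepsilon).$$
This function is smooth. By Gaussian tail bounds and a union bound, $G$ and $\nabla G$ are $O(\sqrt{\log(1/\varepsilon)})$ on the ball of radius $1/\varepsilon$, with probability tending to one. Hence $F_\varepsilon\to F$ in $C^1$ in probability.

**Theorem 3.2.** Let $d\ge28$, let $F$ be smooth and regular, let $K$ have fast decay, and let $r>0$. With probability tending to one over $G$ as $\varepsilon\to0$, the concept $g_{F_\varepsilon}$ has the following property. For either algorithm and every admissible schedule,
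$$\lim_{n\to\infty}\Pr\Big(\sup_{x\in S^d}\rho(\hat g_n,x)<r\Big)=1 .$$

**Remarks.** The texture moves the true boundary by only $O(\varepsilon^2\sqrt{\log(1/\varepsilon)})$, so it leaves the robustness of the target essentially unchanged. It reduces the limiting robustness and astuteness of the learner at radius $r$ to exactly zero.

#### 3.1.2 Where the Adversarial Examples Are

Both theorems follow from a result that locates the errors.

**Definition 3.3 (Focus).** Let $F$ be smooth and regular, $x\notin\Gamma_F$, and $0<a<\pi$. Suppose a great circle $\gamma$ through $x$ is normal to $\Gamma_F$ at exactly one point $z$, and that $\operatorname{dist}(x,z)=a$. Then $z$ is a critical point of the height function $y\mapsto x\cdot y$ on $\Gamma_F$. We call $(x,a)$ a *focus* of $F$ in either of two cases.

- *Flat:* $d\ge4$ and the height function is constant near $z$.
- *Degenerate:* its Hessian at $z$ has nullity at least $7$.

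A concept $g$ *shares* this focus if, for every $N$,
$$\mu\{y:g(y)\neq g_F(y),\ \operatorname{dist}(y,\gamma)\le\tau\}=O(\tau^N)\quad\text{as }\tau\to0 .$$
In particular, $g_F$ shares every focus of $F$.

Define the cutoff degree $R=R(t)=\min\{k:t\lambda_k<1\}$, which tends to infinity with $t$. With the convention $m_k=1$ for $k<0$, the shape of the cutoff is recorded by
$$w_j=m_{R+j-1}-m_{R+j},\qquad W_t(a)=\sum_{j\in\mathbb Z}w_je^{ija}.$$

**Theorem 3.4.** Let $K$ have fast decay, let $g$ share a focus $(x,a)$, and let $c>0$. For all sufficiently large $t$ with $|W_t(a)|\ge c$, the ball $B(x,R^{-1/4})$ contains a point where $f_t>R^{1/30}$ and a point where $f_t<-R^{1/30}$.

**Remarks.** The distance from $x$ to the decision boundary gives no protection. Our hypotheses allow $W_t(a)$ to vanish at particular times. We show, however, that it cannot be small at many distances $a$ simultaneously. A region containing foci at enough different distances therefore contains errors at all late times.

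### 3.2 Slow Decay Regime

Here no assumption on the concept is needed.

**Theorem 3.5.** Let $K$ have slow decay and let $r>0$. There are $t_0$ and $C$ such that the following holds for either algorithm, every concept $g$, and every $T\ge t_0$. With probability at least $1-C\,\mathcal N(T)\log^2T/\sqrt n$,
$$\rho(\operatorname{sgn}\hat f_t,x)\ge\rho(g,x)-r\qquad\text{for all }x\in S^d,\ t\in[t_0,T].$$

**Remarks.** The required sample size does not depend on $g$. For $\lambda_k=e^{-k^\alpha}$ and $d\ge4$, Theorems 3.1 and 3.5 give a complete answer for admissible schedules: the learner attains the robustness of every concept if and only if $\alpha<1$.

### 3.3 Standard Kernels and Networks

Consider a fully connected network with $D\ge1$ hidden layers. Its input is $(x,1)/\sqrt2$, so the first layer has biases. Scale the activation $\sigma$ so that $\mathbb E\sigma(Z)^2=1$ for standard normal $Z$. Let $s(u)=\mathbb E\,\sigma(Z)\sigma(Z')$, where $Z,Z'$ are standard normal with correlation $u$.

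The NTK [12, 13] is $\Theta_D$, defined by
$$S_0=\Theta_0=\frac{1+x\cdot y}2,\qquad S_{h+1}=s(S_h),\qquad \Theta_{h+1}=S_{h+1}+\Theta_h\,s'(S_h).\tag{1}$$
By an infinitely wide network we mean gradient flow with this kernel, started from the zero function.

**Theorem 3.6.** For every bandwidth and every depth:

1. The Gaussian kernel and the NTKs of GELU and erf networks have fast decay.
2. The Laplace kernel and the NTKs of ReLU networks have slow decay.

## 4 A Robust Kernel Algorithm

The ripples have wavelength about $1/R$, so averaging over a slightly longer distance should cancel them. This suggests a form of randomized smoothing [27], applied to the scores, whose radius is set by the spectrum. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and is supported in $[0,1)$.

**Algorithm 1 (Smoothed kernel classifier).**

1. Compute $\hat f_t$ and set $h=R(t)^{-1/2}$.
2. Let $A_x$ be the probability density proportional to $\chi(\operatorname{dist}(x,\cdot)/h)$.
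3. Predict $\tilde g(x)=\operatorname{sgn}\int\hat f_tA_x\,d\mu$.

### 4.1 Performance Guarantees

**Theorem 4.1.** Let $K$ have fast decay. For every concept and every admissible schedule, with probability tending to one,
$$\rho(\tilde g,x)\ge\rho(g,x)-R(t_n)^{-1/2}\quad\text{for all }x,$$
and $\tilde g(x)=g(x)$ wherever the right side is nonnegative.

**Remarks.** The smoothing radius tends to zero, and the algorithm does not need to know the attack radius. Thus the scores of the nowhere robust classifier in Theorem 3.1 already contain the information needed for robustness.

## 5 Conclusion

Consistency, regularization and unlimited clean data do not imply robustness. For the kernel methods studied here, the outcome is decided by the decay of the spectrum, and common kernels and activations fall on both sides.

Our results concern the square loss, fixed kernels and uniform inputs. They do not cover interpolation or shrinking bandwidths. They are also asymptotic, and $R$ grows at most logarithmically in $t$. We therefore do not claim that focusing dominates at practical training times. It remains open whether dimension $28$ can be lowered, and whether the effect persists under the logistic loss or with feature learning.

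## A Proofs from Section 2

**Proof (of Lemma 2.3).** Write $K_x=K(x,\cdot)$. On $\mathcal H$, let $\Sigma=\mathbb E\,K_X\otimes K_X$ and let $\hat\Sigma$ be its empirical version. Put $A=(\Sigma+1/T)^{-1/2}$ and $\mathcal N=\mathcal N(T)$.

The addition theorem for spherical harmonics gives $\|AK_x\|_{\mathcal H}^2=\mathcal N$ for every $x$. Hence
$$\|f\|_\infty\le\sqrt{\mathcal N}\,\|A^{-1}f\|_{\mathcal H},\qquad \mathbb E\|A(\hat\Sigma-\Sigma)A\|_{\rm HS}^2\le\mathcal N^2/n.$$
Outside an event of probability at most $2\mathcal N/\sqrt n$, we therefore have $\Sigma+1/T\preceq2(\hat\Sigma+1/T)$. Then, for any bounded function $\Psi$,
$$\|A^{-1}\Psi(\hat\Sigma)A^{-1}\|\le2\sup_{0\le u\le\kappa(1)}(u+1/T)|\Psi(u)|.\tag{2}$$

Let $\xi_t$ be $\frac1n\sum_i(Y_i-f_t(X_i))K_{X_i}$ minus its mean. We have $f_0=0$ and $\|\partial_tf_t\|_2\le\min(\kappa(1),1/t)$. Bounding the second moments of $A\xi_0$ and $A\partial_t\xi_t$ gives
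$$\mathbb E\sup_{t\le T}\|A\xi_t\|_{\mathcal H}\le\sqrt{\mathcal N/n}\Big(1+\int_0^T\|\partial_tf_t\|_2\,dt\Big)\le C\sqrt{\mathcal N/n}\,\log T.$$

The difference $\hat f_t-f_t$ equals $(\hat\Sigma+1/t)^{-1}\xi_t$ for ridge regression, and $\int_0^te^{-v\hat\Sigma}\xi_{t-v}\,dv$ for gradient flow. In the first case the right side of (2) is at most $2$. In the second it is at most $2\min(\kappa(1),1/v)+2/T$, whose integral over $[0,T]$ is $O(\log T)$. Thus
$$\sup_{t\le T}\|\hat f_t-f_t\|_\infty\le C\sqrt{\mathcal N}\,\log T\,\sup_{t\le T}\|A\xi_t\|_{\mathcal H},$$
and Markov's inequality completes the proof. ∎

## B Proofs from Section 3

In Sections B.1–B.3 the kernel has fast decay. A quantity is *negligible* if it is $O(R^{-N})$ for every $N$. We write $\Delta_S$ for the spherical Laplacian.

### B.1 Focusing

**Lemma B.1.**

(a) $|m_k-\mathbf 1(k<R)|\le Cq^{|k-R|}$, uniformly in $t$. Hence $|w_j|\le Cq^{|j|}$ and $\sum_jw_j=1$.

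(b) Suppose a function $A$, depending on $R$, satisfies $\|\Delta_S^NA\|_2=O(R^{C_0+2\alpha N})$ for every $N\ge0$, where $C_0$ and $\alpha<1$ are fixed. Then $\|\mathcal M_tA-A\|_2$ is negligible.

(c) For every infinite $\mathcal A\subset(0,\pi)$ there are a finite $\mathcal A_0\subset\mathcal A$ and $c>0$ with the following property. For each $t$, some $a_0\in\mathcal A_0$ has $|W_t(a)|\ge c$ whenever $|a-a_0|\le c$.

**Proof.** (a) Both filters satisfy $\varphi(u)\le u$ and $1-\varphi(u)\le1/u$. For $k\ge R$, use $t\lambda_k\le Cq^{k-R}t\lambda_R$ and $t\lambda_R<1$. For $k<R$, use $1\le t\lambda_{R-1}\le Cq^{R-1-k}t\lambda_k$.

(b) Splitting at degree $R/2$ bounds the norm by $Cq^{R/2}\|A\|_2+(R/2)^{-2N}\|\Delta_S^NA\|_2$.

(c) Consider all series $W(a)=\sum w_je^{ija}$ with $|w_j|\le Cq^{|j|}$ and $\sum w_j=1$. They form a compact, uniformly Lipschitz family in $C[0,\pi]$. Each is real analytic on $\mathbb R$ with $W(0)=1$, so it has finitely many zeros in $[0,\pi]$.

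The open sets $\{W:W(a)\ne0\}$, for $a\in\mathcal A$, therefore cover the family. Let $\mathcal A_0$ index a finite subcover. By compactness, $\max_{a\in\mathcal A_0}|W(a)|$ has a positive minimum. The Lipschitz bound extends this to nearby $a$. ∎

**Proof (of Theorem 3.4).** We construct a test function $\psi$ concentrated near $x$. We then show that $\int f_t\psi\,d\mu$ is larger than a one-sided bound on $f_t$ would allow. The building blocks are the standard Gaussian beams on the sphere. Write $\Gamma=\Gamma_F$.

*Step 1: The test function.* Write $z=x\cos a+\omega_0\sin a$, with $\omega_0\perp x$ a unit vector. Near $z$, the surface $\Gamma$ is a polar graph $\omega\mapsto x\cos h(\omega)+\omega\sin h(\omega)$ over unit vectors $\omega\perp x$. The height function is $\cos h$. So $\nabla h(\omega_0)=0$, and the Hessians of $h$ and of the height function have the same kernel.

Choose a subspace $V\subset\{x,\omega_0\}^\perp$, of dimension $d_0$, and an exponent $\beta$ as follows.

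- In the flat case, $V=\{x,\omega_0\}^\perp$, $d_0=d-1\ge3$, and $\beta=0.1$.
- In the degenerate case, $V$ lies in the kernel of the Hessian, $d_0=7$, and $\beta=0.35$.

In both cases $d_0(\frac12-\beta)\ge1.05$. Set
$$\delta=R^{-\beta},\qquad L=R\delta^2,\qquad \eta=1/(100d).$$
For $v\in V$ with $|v|\le1$, put
$$\omega_v=\sqrt{1-\delta^2|v|^2}\,\omega_0+\delta v,\qquad \zeta_v(y)=y\cdot x+i\,y\cdot\omega_v.$$
Then $|\zeta_v|\le1$, and $\zeta_v^\ell$ is a spherical harmonic of degree $\ell$. Uniformly in $v$,
$$h(\omega_v)=a+o(R^{-1}),\qquad|\nabla h(\omega_v)|=o(R^{-1/2}).\tag{3}$$
Indeed, the errors vanish in the flat case. In the degenerate case they are $O(\delta^3)$ and $O(\delta^2)$.

Fix a smooth probability density $b$ supported in the unit ball of $V$. Fix a smooth $\chi_0$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Define
$$c_\ell=\chi_0\Big(\frac{\ell-R}L\Big),\qquad\psi=\int b(v)\sum_\ell\ell\,c_\ell\,\zeta_v^\ell\,dv.$$
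Both $|\psi|$ and $|\mathcal M_t\psi|$ are $O(RL)$.

*Step 2: $\psi$ is concentrated in a small box.* Write $y=y_0x+y_1\omega_0+y_V+y_\perp$, with $y_V\in V$ and $y_\perp$ orthogonal to $x,\omega_0,V$. Then $\psi(y)$ is uniformly negligible in each of three cases.

(i) $|y_\perp|\ge R^{\eta-1/2}$. This follows from $|\zeta_v|^2\le1-|y_\perp|^2$ and $\ell\ge R/2$.

(ii) $|\zeta_v(y)-1|\ge R^\eta/L$ for all $v$. The $N$-th differences of $\ell c_\ell$ are $O(RL^{-N})$. Summation by parts thus bounds the sum over $\ell$ by $O(RL\,(L|\zeta_v-1|)^{-N})$.

(iii) $|y_V|\ge\max\{4\delta|y_1|,\,R^\eta/(R\delta)\}$. Let $\partial$ be the derivative in $v$ in the direction of $y_V$. Then $\partial\operatorname{Im}\zeta_v\ge\delta|y_V|/2$, and all derivatives of positive order of $\operatorname{Im}\zeta_v$ are $O(\delta|y_V|)$. Integrate by parts $N$ times, using
$$\zeta_v^\ell=\frac{\partial(\zeta_v^{\ell+1})}{i(\ell+1)\,\partial\operatorname{Im}\zeta_v}.$$
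This gives $\int b\,\zeta_v^\ell\,dv=O((R\delta|y_V|)^{-N})$.

Suppose none of the three cases holds. Failure of (ii) gives $y_0>0$ and $|y_1|/2\le R^\eta/L+\delta|y_V|$. Failure of (iii) gives $\delta|y_V|\le4\delta^2|y_1|+R^{\eta-1}$. For large $R$, it follows that $y$ lies in
$$Q=\Big\{y_0>0,\ \ |y_1|\le\frac{8R^\eta}L,\ \ |y_V|\le\frac{32R^\eta}{R\delta},\ \ |y_\perp|\le R^{\eta-1/2}\Big\}.$$

Let $2Q$ be the box with these three bounds doubled. For large $R$, the bounds lie between $R^{-0.9}$ and $R^{-0.29}$, so $2Q\subset B(x,R^{-1/4})$. Moreover,
$$RL\,\mu(2Q)\le CR^{1+d\eta}(R\delta)^{-d_0}R^{-(d-1-d_0)/2}\le CR^{-(d-1)/2-0.04}.\tag{4}$$

*Step 3: A one-sided bound makes the correlation small.* Suppose $f_t\ge-M$ on $2Q$, where $M=R^{1/30}$. Choose a smooth cutoff $0\le A\le1$ that equals $1$ on $Q$, is supported in $2Q$, and has $N$-th derivatives $O(R^{0.9N})$.

By Lemma B.1(b), $\int f_tA=\int g\,\mathcal M_tA$ differs negligibly from $\int gA$. Since $|f_t|\le f_t+2M$ on $2Q$,
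$$\int_Q|f_t|\,d\mu\le\int(f_t+2M)A\,d\mu\le(1+2M)\mu(2Q)+\text{negligible}.$$
Outside $Q$ we use Step 2 and $\|f_t\|_2\le1$. As $1/30<0.04$, inequality (4) yields
$$\int f_t\psi\,d\mu=o(R^{-(d-1)/2}).\tag{5}$$
The same holds if $f_t\le M$ on $2Q$. It remains to contradict (5).

*Step 4: Reduction to the boundary.* We have $\int f_t\psi=\int g\,\mathcal M_t\psi$. If $\operatorname{dist}(y,\gamma)\ge3\delta$, then $|\zeta_v(y)|\le\cos\delta$ for all $v$, so $\mathcal M_t\psi(y)$ is negligible. Because $g$ shares the focus, we may replace $g$ by $g_F$ at negligible cost.

The rotation field $J_v(y)=(y\cdot x)\omega_v-(y\cdot\omega_v)x$ is divergence free, and the derivative of $\zeta_v$ along it is $i\zeta_v$. Also $\int\zeta_v^\ell\,d\mu=0$ for $\ell\ge1$. Let $\mathbf n$ be the outer normal of $\{F>0\}$. The divergence theorem gives
$$\ell\int g_F\,\zeta_v^\ell\,d\mu=\frac{-2i}{|S^d|}\int_\Gamma\zeta_v^\ell\,(J_v\cdot\mathbf n)\,dS.$$

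On $\Gamma$, the quantity $|\zeta_v-1|\ge1-x\cdot y$ is bounded below. We use the identity
$$(\zeta-1)\sum_\ell m_\ell c_\ell\zeta^\ell=\sum_\ell(m_{\ell-1}-m_\ell)c_\ell\zeta^\ell+\sum_\ell m_{\ell-1}(c_{\ell-1}-c_\ell)\zeta^\ell .$$
The last sum involves only $|\ell-R|\ge L/2-1$. By Lemma B.1(a), we may replace $m_{\ell-1}$ in it by $\mathbf 1(\ell<R)$ at negligible cost. The resulting coefficients have $N$-th differences $O(L^{-N-1})$. Summation by parts then shows that this sum is negligible on $\Gamma$.

Up to a negligible error, we obtain
$$\int f_t\psi\,d\mu=\frac{-2i}{|S^d|}\sum_jw_jc_{R+j}\int b(v)\,I_{R+j}(v)\,dv,\qquad I_\ell(v)=\int_\Gamma\zeta_v^\ell\,\frac{J_v\cdot\mathbf n}{\zeta_v-1}\,dS.\tag{6}$$

*Step 5: The boundary integral.* We claim that there is a constant $B\neq0$ such that, uniformly for $|v|\le1$ and $|\ell-R|\le L$,
$$I_\ell(v)=R^{-(d-1)/2}e^{i\ell a}(B+o(1)).\tag{7}$$

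Use a fixed finite partition of unity on $\Gamma$, and note that $\zeta_v\to\zeta_0$ smoothly as $R\to\infty$. Near a point outside $\gamma$, $|\zeta_v|$ is bounded away from $1$, so the contribution is negligible.

At a point of $\Gamma\cap\gamma$ other than $z$, the circle is not normal to $\Gamma$. Hence some vector field $X$ tangent to $\Gamma$ has $X\zeta_v$ bounded away from zero nearby. Repeated integration by parts, using $\zeta_v^\ell=X(\zeta_v^{\ell+1})/((\ell+1)X\zeta_v)$, makes this contribution negligible too.

Near $z$, the implicit function theorem parametrizes $\Gamma$ as
$$y=\sqrt{1-|u|^2}\,\big(x\cos\theta_v(u)+\omega_v\sin\theta_v(u)\big)+u,\qquad u\in\{x,\omega_v\}^\perp.$$
Identify this subspace with $\mathbb R^{d-1}$ by an isometry depending smoothly on $\omega_v$. Then $\theta_v(u)$ is jointly smooth in $u$ and $\omega_v$, and $\zeta_v=\sqrt{1-|u|^2}\,e^{i\theta_v(u)}$. Furthermore,
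$$\theta_v(0)=h(\omega_v),\qquad|\nabla\theta_v(0)|=|\nabla h(\omega_v)|/\sin h(\omega_v).$$
Substitute $u=\xi/\sqrt R$ and put $H=D^2\theta_0(0)$. By (3),
$$e^{-i\ell a}\zeta_v^\ell\to\exp\big(-\tfrac12\xi^\top(I-iH)\xi\big)$$
for each $\xi$, uniformly in $v$ and $\ell$. The left side is dominated by $e^{-|\xi|^2/4}$.

The remaining factors, including the Jacobian in $u$, are bounded and tend to $\pm1/(e^{ia}-1)$. The limiting Gaussian has integral $(2\pi)^{(d-1)/2}\det(I-iH)^{-1/2}\ne0$. Dominated convergence proves (7).

By (6), (7) and Lemma B.1(a),
$$\Big|\int f_t\psi\,d\mu\Big|=\frac2{|S^d|}\,R^{-(d-1)/2}\big(|B|\,|W_t(a)|+o(1)\big).$$
For large $t$ with $|W_t(a)|\ge c$, this contradicts (5). ∎

### B.2 A Concept with Dense Foci

**Lemma B.2.** Suppose finitely many balls of radius $r/3$ cover $S^d$. Suppose also that, for all large $t$, the function $f_t$ takes values above $1$ and below $-1$ in each of them. Then $\Pr(\sup_x\rho(\hat g_n,x)<r)\to1$ for every admissible schedule.

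**Proof.** By Lemma 2.3, with probability tending to one, $\hat g_n$ takes both labels in each ball. Every point is then within $2r/3$ of a point with the opposite prediction. ∎

**Proof (of Theorem 3.1).** Decrease $\eta$ so that all functions within $\eta$ of $F$ in $C^1$ are regular. Let $U_1,U_2,\dots$ list a countable base of nonempty open sets, each infinitely often.

Starting from $F_0=F$, we build smooth functions $F_j$ with $\|F_j-F_{j-1}\|_{C^1}\le2^{-j-1}\eta$. Each $F_j$ will have a flat focus $(x_j,a_j)$, with circle $\gamma_j$, such that $x_j\in U_j$ and the $a_j$ are distinct.

Let $\Gamma=\Gamma_{F_{j-1}}$. Any point of $U_j\setminus\Gamma$ lies on the normal through its nearest point of $\Gamma$. Move that foot point and the distance slightly. This gives $x^*\in U_j\setminus\Gamma$ on the normal through some $z^*\in\Gamma\setminus\bigcup_{i<j}\gamma_i$, at a distance in $(0,\pi)\setminus\{a_1,\dots,a_{j-1}\}$.

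The normal circles of $\Gamma$ form a smooth image of a $(d-1)$-manifold in the $2(d-1)$-dimensional space of great circles. They are therefore a null set. So for any small $\delta>0$, we can choose a circle $\gamma_j$ that is nowhere normal to $\Gamma$ and contains points $x_j$ and $z_j\in\Gamma$ within $\delta$ of $x^*$ and $z^*$.

The spherical gradients of $F_{j-1}$ and of $y\mapsto x^*\cdot y$ at $z^*$ are parallel and nonzero. Let $c$ be their ratio, and put $H(y)=c\,x_j\cdot(y-z_j)$. On $B_j=B(z_j,\delta)$, the difference $H-F_{j-1}$ has gradient $O(\delta)$ and size $O(\delta^2)$. Set
$$F_j=F_{j-1}+\chi_j\,(H-F_{j-1}),$$
where $\chi_j$ is a smooth cutoff supported in the interior of $B_j$, equal to $1$ near $z_j$, with gradient $O(1/\delta)$. Then $\|F_j-F_{j-1}\|_{C^1}=O(\delta)$.

Near $z_j$, the new boundary is a level set of $x_j\cdot y$, so $\gamma_j$ is normal to it at $z_j$. For small $\delta$, the function $F_j$ is strictly monotone along $\gamma_j\cap B_j$, so this arc has no other zero. Outside $B_j$ nothing has changed. Thus $(x_j,a_j)$, with $a_j=\operatorname{dist}(x_j,z_j)$, is a flat focus with the required properties.

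For $j\ge2$, let $\tau_j$ be the distance from $B_j$ to $\bigcup_{i<j}\gamma_i$. It stays bounded below as $\delta\to0$, so we may also require
$$\mu(B_j)\le2^{-j}e^{-1/\tau_j}.$$

Let $F'=\lim F_j$. The concepts $g_{F'}$ and $g_{F_i}$ differ only on $\bigcup_{j>i}B_j$. Any of these balls that comes within $\tau$ of $\gamma_i$ has $\tau_j\le\tau$. Such balls have total measure at most $e^{-1/\tau}$. Hence $g_{F'}$ shares every focus $(x_i,a_i)$.

Every nonempty open set now contains shared foci at infinitely many distances. Fix a kernel and an algorithm. Lemma B.1(c) selects finitely many of these foci, one of which has $|W_t(a_i)|\ge c$ at each time $t$. By Theorem 3.4, $f_t$ takes values above $1$ and below $-1$ in that open set for all large $t$. Lemma B.2 therefore applies for every $r>0$. ∎

### B.3 Random Boundaries

We first show that nullity seven is stable under perturbation. The number $28$ is the dimension of the space of symmetric $7\times7$ matrices.

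**Lemma B.3.** For $d\ge28$ there is a polynomial $P$ on $\mathbb R^{d-1}$ with the following property. For each $s_0>0$ there is $\eta>0$ such that every continuous symmetric matrix function within $\eta$ of $D^2P(\xi)+sI$ on $\{|\xi|\le1,\ |s|\le s_0\}$ has nullity at least $7$ at some point of this set.

**Proof.** Write $\xi=(v,w)\in\mathbb R^7\times\mathbb R^{d-8}$, and let $P_0(v)=\sum_{j\in\mathbb Z/7}v_jv_{j+1}v_{j+2}$. The seven quadratic forms $\partial_jP_0$ and the form $|v|^2$ are linearly independent. Indeed, only $\partial_jP_0$ contains $v_{j-1}v_{j+1}$, and only $|v|^2$ contains squares.

Complete them to a basis of the quadratic forms on $\mathbb R^7$ by $q_1,\dots,q_{20}$. Since $d-8\ge20$, we may define
$$P=|w|^2+P_0(v)+\sum_{i=1}^{20}w_iq_i(v).$$

The matrix $H=D^2P(\xi)+sI$ equals $\operatorname{diag}(0,2I)$ at the origin. Its Schur complement $S=H_{vv}-H_{vw}H_{ww}^{-1}H_{wv}$ vanishes there, and has linear part
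$$\sum_jv_jD^2(\partial_jP_0)+\sum_iw_iD^2q_i+sI_7.$$
This map is onto the symmetric $7\times7$ matrices. Restrict the variable $p=(\xi,s)$ to a $28$-dimensional subspace on which it is an isomorphism $E$.

On a closed ball of small radius $r_0$ in this subspace, $|p-E^{-1}S(p)|\le r_0/2$. For small $\eta$, the Schur complement $S'$ of the perturbed matrix is defined on that ball and satisfies $|p-E^{-1}S'(p)|\le r_0$. Brouwer's fixed point theorem gives a zero of $S'$. The nullity there is $7$. ∎

We use two properties of $G$.

First, every nonzero compactly supported distribution has positive variance when applied to $G$. The variance is the squared $L^2$ norm of a convolution, whose Fourier transform is a product of two nonzero entire functions.

Second, the restriction of $G$ to a closed ball in an affine subspace has full support in $C^2$. This follows from the first property, because the support of a centered Gaussian measure on a separable Banach space is the common kernel of its zero-variance functionals [29].

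**Lemma B.4.** Fix $\varepsilon>0$. Almost surely on the event that $F_\varepsilon$ is regular, no great circle is normal to $\Gamma_{F_\varepsilon}$ at two distinct points, one of which has a repeated principal curvature.

**Proof.** We use a standard transversality argument. Let $Z$ be a smooth Gaussian field from a manifold $M$ to $\mathbb R^N$, with each $Z(p)$ nondegenerate. Let $\mathcal B\subset M\times\mathbb R^N$ be a countable union of submanifolds of dimension less than $N$. Then the graph of $Z$ almost surely misses $\mathcal B$.

To see this, write $Z(p)=A(p)Z(p_0)+Z'(p)$ near $p_0$, with $A(p)$ invertible and $Z'$ independent of $Z(p_0)$. Given $Z'$, the bad values of $Z(p_0)$ lie in the image of $\mathcal B$ under the smooth map $(p,b)\mapsto A(p)^{-1}(b-Z'(p))$. This image is null. Countably many such neighborhoods cover $M$.

Apply this to the derivatives of $F_\varepsilon$ of orders $0,1,2$ at two distinct points $z,z'$, in stereographic charts. These are jointly nondegenerate by the first property of $G$. The bad sets are semialgebraic, so it suffices to count dimensions.

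If $z'\ne\pm z$, the pair has $2d$ parameters. Both values must vanish, and both gradients must be tangent to the circle through $z$ and $z'$. These are $2d$ independent linear conditions. A repeated principal curvature is a further nontrivial polynomial condition on the second derivatives. The codimension is thus at least $2d+1$.

If $z'=-z$, there are $d$ parameters. Both values must vanish and the two nonzero gradients must be parallel. The codimension is $d+1$. ∎

**Lemma B.5.** Let $d\ge28$. Suppose $x^*\notin\Gamma_F$ lies on the normal circle through $z^*\in\Gamma_F$, at distance $a^*\in(0,\pi)$. For each $c>0$, with probability tending to one as $\varepsilon\to0$, the function $F_\varepsilon$ is regular and has a focus $(x,a)$ with $\operatorname{dist}(x,x^*)+|a-a^*|<c$.

**Proof.** We may assume $c<\operatorname{dist}(x^*,\Gamma_F)/2$. Choose coordinates
$$y(u,\theta)=\big(\sqrt{1-|u|^2}\cos\theta,\ \sqrt{1-|u|^2}\sin\theta,\ u\big)$$
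in which $x^*=y(0,0)$ and $z^*=y(0,a^*)$. By stationarity, replacing $G(y/\varepsilon)$ by $G((y-z^*)/\varepsilon)$ does not change the law of $F_\varepsilon$.

At $z^*$ we have $F=0$, $\nabla_uF=0$ and $c_1=\partial_\theta F\ne0$. Hence, for a fixed quadratic form $Q_0$, almost surely
$$\varepsilon^{-2}F_\varepsilon\big(y(\varepsilon\xi,a^*+\varepsilon^2\vartheta)\big)\to c_1\vartheta+Q_0(\xi)+G(0,0,\xi),$$
locally uniformly with all derivatives. By the implicit function theorem, over any fixed ball in $\xi$ the boundary eventually contains a graph $\theta_\varepsilon(u)=a^*+\varepsilon^2\vartheta_\varepsilon(u/\varepsilon)$, where
$$\vartheta_\varepsilon\to\vartheta_0=-\big(Q_0+G(0,0,\cdot)\big)/c_1\quad\text{in }C^2.$$

On this graph, the height in the direction $(\cos\tau,\sin\tau,w)$, with $w\in\mathbb R^{d-1}$, is
$$\sqrt{1-|u|^2}\cos(\theta_\varepsilon(u)-\tau)+w\cdot u.\tag{8}$$
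Its Hessian in $u$ does not depend on $w$. Evaluated at $u=\varepsilon\xi$ and divided by $-\sin(a^*-\tau)$, it converges locally uniformly to
$$D^2\vartheta_0(\xi)+(\cot a^*+s)I,\qquad s=\cot(a^*-\tau)-\cot a^*.$$
Here $s$ is a local coordinate for $\tau$ near $0$. Choose a small $s_0$ so that $|s|\le s_0$ corresponds to $|\tau|<c/4$. Take $P$ and $\eta$ from Lemma B.3.

For widely spaced centers $\xi_1,\xi_2,\dots$, consider the events
$$\sup_{|\xi|\le1}\big\|D^2\vartheta_0(\xi_i+\xi)+(\cot a^*)I-D^2P(\xi)\big\|<\eta/2 .$$
They have equal probability by stationarity, and this probability is positive by full support. They are independent because $G$ has a finite range of dependence. Almost surely, one of them occurs.

For all small $\varepsilon$, Lemma B.3 then gives $u=O(\varepsilon)$ and $|\tau|<c/4$ at which the Hessian of (8) has nullity at least $7$. Choose $w=O(\varepsilon)$ to make $u$ a critical point of (8). Let $x$ be the unit vector in the direction $(\cos\tau,\sin\tau,w)$, and let $z=y(u,\theta_\varepsilon(u))$.

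The circle through $x$ and $z$ is normal to the boundary at $z$. With $a=\operatorname{dist}(x,z)$, the required closeness holds for small $\varepsilon$. With probability tending to one, $F_\varepsilon$ is regular and does not vanish on $B(x^*,c)$, so $x\notin\Gamma_{F_\varepsilon}$.

Finally, at $z$ the Hessian of the height function is $-(\cos a)I\pm(\sin a)\,\mathrm{II}$, where $\mathrm{II}$ is the second fundamental form. So $z$ has a repeated principal curvature. By Lemma B.4, the circle is normal at no other point. Thus $(x,a)$ is a degenerate focus. ∎

**Proof (of Theorem 3.2).** Cover the sphere by finitely many open balls of radius $r/3$, and fix one of them, $U$. Take a point of $U\setminus\Gamma_F$ and move it along the normal from its nearest boundary point. This gives points of $U\setminus\Gamma_F$ on that normal, at all distances in some interval $\mathcal A$.

Take $\mathcal A_0$ and $c$ from Lemma B.1(c). By Lemma B.5, with probability tending to one, for each $a_0\in\mathcal A_0$ the function $F_\varepsilon$ has a focus $(x,a)$ with $x\in U$ and $|a-a_0|<c$. At each time $t$, one of these finitely many foci has $|W_t(a)|\ge c$.

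By Theorem 3.4, $f_t$ takes values above $1$ and below $-1$ in $U$ for all large $t$. A union bound over the balls and the two algorithms, followed by Lemma B.2, completes the proof. ∎

### B.4 Proofs for Slow Decay

**Proof (of Theorem 3.5).** The proof follows the classical principle that slowly varying multipliers have localized kernels. We first show that, uniformly in $t$,
$$|\Delta^jm_k|\le C_j(1+k)^{-\nu j}\qquad(j\ge0).\tag{9}$$

For both filters, $\Phi(s)=\varphi(e^s)$ has bounded derivatives of all orders. Let $P$ be the polynomial of degree at most $j$ that interpolates $\log\lambda$ at $k,\dots,k+j$. Newton's formula gives $P^{(i)}=O((1+k)^{-\nu i})$ on $[k,k+j]$ for $i\ge1$. By the mean value theorem for differences, $\Delta^jm_k$ is a value of the $j$-th derivative of $\Phi(\log t+P)$ on that interval. The chain rule gives (9).

The operator $\mathcal M_t$ has a continuous kernel $M_t(x\cdot y)$. By the three-term recurrence for Gegenbauer polynomials [28], multiplying $M_t(u)$ by $1-u$ replaces its eigenvalues $m$ by
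$$(\mathcal Dm)_k=-\tfrac12(m_{k+1}-2m_k+m_{k-1})-\frac{d-1}{2(2k+d-1)}(m_{k+1}-m_{k-1}).$$
At $k=0$ the coefficient of $m_{-1}$ vanishes. Since $\nu\le1$, (9) and the discrete Leibniz rule give $|(\mathcal D^Nm)_k|\le C_N(1+k)^{-2\nu N}$, uniformly in $t$.

For fixed $k$ we have $m_k\to1$ as $t\to\infty$, and so $(\mathcal D^Nm)_k\to0$. Choose $N$ with $2\nu N>d$. The addition theorem and dominated convergence give
$$\sup_u\,(1-u)^N|M_t(u)|\le\sum_kD_k|(\mathcal D^Nm)_k|\to0 .$$

If $\rho(g,y)\ge r$, then
$$|f_t(y)-m_0\,g(y)|=\Big|\int M_t(y\cdot y')\big(g(y')-g(y)\big)\,d\mu(y')\Big|\le2\sup_{u\le\cos r}|M_t(u)|.$$
So there is $t_0\ge e$, independent of $g$, such that $|f_t(y)-g(y)|\le1/4$ at all such $y$ for $t\ge t_0$. Lemma 2.3 with $s=1/2$ shows that, with the stated probability, $\operatorname{sgn}\hat f_t=g$ at these points for all $t\in[t_0,T]$.

Finally, if $\operatorname{dist}(x,y)<\rho(g,x)-r$, then $\rho(g,y)\ge r$ and $g(y)=g(x)$. The theorem follows. ∎

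### B.5 Proofs for Standard Kernels

**Proof (of Theorem 3.6).** Put $p=(1+x\cdot y)/2$. The Funk–Hecke and Rodrigues formulas [28] reduce the degree-$k$ eigenvalue of $p^\alpha$, $\alpha\ge0$, to a beta integral. Its value is
$$\Lambda_k(\alpha)=C_d\,\frac{\Gamma(\alpha+d/2)\;\alpha(\alpha-1)\cdots(\alpha-k+1)}{\Gamma(\alpha+k+d)},\qquad C_d>0.\tag{10}$$
The eigenvalue of $(1-p)^\alpha$ is $(-1)^k\Lambda_k(\alpha)$. For integers $j\ge0$ we have $0\le\Lambda_k(j)\le1$, with positivity exactly when $j\ge k$. Moreover,
$$\Lambda_{k+1}(j)=\frac{j-k}{j+k+d}\,\Lambda_k(j),\qquad\Lambda_k(k)\ge c\,5^{-k}.\tag{11}$$

*Gaussian kernel.* It is proportional to $e^{bp}$ for some $b>0$, so $\lambda_k\propto\sum_jb^j\Lambda_k(j)/j!>0$. Compare term $j+1$ of $\lambda_{k+1}$ with term $j$ of $\lambda_k$. By (10), $\lambda_{k+1}\le b\lambda_k/(2k+d)$, which gives fast decay.

*GELU and erf.* The Hermite expansion gives $s(u)=\sum_js_ju^j$, with $s_j=(\mathbb E\sigma^{(j)}(Z))^2/j!$. For erf, $s(u)$ is proportional to $\arcsin(2u/3)$.

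For GELU, $\sigma''$ is proportional to $\phi-\phi''$, where $\phi$ is the standard normal density. Also
$$\mathbb E\,\phi^{(2i)}(Z)=(4\pi)^{-1/2}(-1/4)^i\,(2i)!/i!.$$
Thus $s_{2i}\asymp4^{-i}i^{-1/2}$ for $i\ge1$, and the odd coefficients beyond $s_1$ vanish.

In both cases $s(1)=1$, $s_1>0$, and the radius of convergence exceeds $1$. By induction in (1), $\Theta_D=\sum_jc_jp^j$ has radius of convergence greater than $1$, and $c_j\ge s_1^{D-1}s_j\ge0$. Hence $c_j\le Ce^{-cj}$, and $\max(c_k,c_{k+1})\ge e^{-Ck}$ for large $k$.

By (11), all $\lambda_k$ are positive, and $\lambda_k\ge e^{-C'k}$ for large $k$. Splitting the series at $j=Mk$ gives
$$\lambda_{k+1}\le\frac{M-1}{M+1}\,\lambda_k+\sum_{j>Mk}c_j .$$
For a large fixed $M$, the last sum is $o(\lambda_k)$. This proves fast decay.

*Laplace and ReLU.* Let $\tau=\sqrt{1-p}=|x-y|/2$. We claim that each kernel has positive eigenvalues and equals $\Psi(\tau)$, with $\Psi$ smooth on $[0,1]$ and $\Psi'(0)<0$. For the Laplace kernel $\Psi(\tau)=e^{-b\tau}$, and positivity holds because it is a mixture of Gaussian kernels.

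For ReLU [13],
$$s(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}\pi,\qquad s'(\cos\theta)=1-\frac\theta\pi.$$
Here $s$ has nonnegative coefficients, is not a polynomial, and has $s_1>0$. So $\Theta_D$ has nonnegative coefficients in $p$, infinitely many of them positive. Therefore every $\lambda_k$ is positive.

Write $1-s(\cos\theta)=\theta^2E(\theta)$, where $E$ is smooth and positive on $[0,\pi/2]$. The angles $\theta_h=\arccos S_h$ satisfy
$$\theta_0=2\arcsin(\tau/\sqrt2),\qquad\theta_{h+1}=2\arcsin\big(\theta_h\sqrt{E(\theta_h)/2}\big).$$
They are smooth in $\tau\in[0,1]$, with positive derivative at $0$. By (1), each $\Theta_h$ is smooth in $\tau$, and
$$\Theta_{h+1}'(0)=\Theta_h'(0)-\Theta_h(0)\,\theta_h'(0)/\pi.$$
Since $\Theta_0'(0)=0$ and $\Theta_h(0)>0$, the claim follows.

Now expand $\Psi$ in powers of $\tau$ through order $2N$, with $N$ even. The remainder is $C^N$ as a function of $x\cdot y$. Applying $\Delta_S^{N/2}$ shows that its eigenvalues are $O(k^{-N})$. Even powers of $\tau$ are polynomials in $x\cdot y$, and contribute nothing for large $k$. By (10), an odd power $\tau^j$ has eigenvalue
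$$C_d\,\frac{\Gamma((j+d)/2)}{\Gamma(-j/2)}\cdot\frac{\Gamma(k-j/2)}{\Gamma(k+j/2+d)}.$$

Stirling's series thus gives a complete asymptotic expansion $\lambda_k\sim k^{-d-1}(b_0+b_1/k+\cdots)$. We have $b_0>0$, since $\Psi'(0)$ and $\Gamma(-1/2)$ are both negative. Taking logarithms and differences yields $\Delta^j\log\lambda_k=O(k^{-j})$ for all $j\ge1$. This is slow decay with $\nu=1$. ∎

## C Proofs from Section 4

**Proof (of Theorem 4.1).** Uniformly in $x$, the densities $A_x$ satisfy the hypothesis of Lemma B.1(b) with $\alpha=1/2$. Hence, with $t=t_n$,
$$\sup_x\Big|\int(\hat f_t-g)A_x\,d\mu\Big|\le\|\hat f_t-f_t\|_\infty+\sup_x\|\mathcal M_tA_x-A_x\|_2 .$$
The right side tends to zero in probability, by Lemmas 2.3 and B.1(b).

If $\rho(g,y)\ge h$, then $\int gA_y\,d\mu=g(y)$. So, with probability tending to one, $\tilde g(y)=g(y)$ at every such $y$. This includes all $y$ with $\operatorname{dist}(x,y)<\rho(g,x)-h$, and these points have $g(y)=g(x)$. Both claims follow. ∎
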